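# A Short Proof of Stationarity and Ergodicity for Count Multiplicative Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count multiplicative error models (CMEMs) with a linear conditional mean have a stationary and ergodic solution if their lag coefficients sum to less than one. Weiß and Zhu treat the compounding operator and the binomial multiplicative operator separately, each by reduction to an existence theorem for another model class. We give one short, self-contained proof for both. Each operator is written as a nondecreasing random function of its mean. The model recursion, applied to the whole sequence of conditional means at once, is then a contraction, whatever the model order. Banach's fixed point theorem gives existence and uniqueness, and its error bound gives ergodicity and weak dependence at an explicit geometric rate.

**Key words:** Count time series; ergodicity; fixed point; INGARCH models; multiplicative operator; weak dependence.

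## 1 Introduction

The multiplicative error models of Engle (2002) describe a positive observation as the product of its conditional mean and an innovation of mean one. Weiß and Zhu (2024a) carried this idea over to counts by replacing the product with a random operator "$\odot$", which takes values in $\mathbb N_0$ and satisfies $E[m\odot\epsilon\mid\epsilon]=m\,\epsilon$ for $m>0$. Together with the mean recursion of the integer-valued GARCH (INGARCH) model (Ferland et al., 2006), this leads to the *INGARCH$(p,q)$-CMEM*

$$X_t=M_t\odot\epsilon_t, \tag{1.1}$$

$$M_t=a_0+\sum_{i=1}^p a_i\,X_{t-i}+\sum_{j=1}^q b_j\,M_{t-j},\qquad t\in\mathbb Z. \tag{1.2}$$

Here $p\ge1$, $q\ge0$, $a_0>0$ and $a_i,b_j\ge0$. The $\epsilon_t$ are i.i.d. counts with mean one, and at each time the innovation and the operator are generated independently of the past. Thus, if $Q_m$ denotes the distribution of $m\odot\epsilon_t$, then

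$$X_t\mid\mathcal F_{t-1}\ \sim\ Q_{M_t},\qquad\text{where }\mathcal F_t=\sigma(X_s,M_s:\ s\le t). \tag{1.3}$$

Throughout, stationarity is meant in the strict sense, and we write

$$c=\sum_{i=1}^p a_i+\sum_{j=1}^q b_j,\qquad r=\max(p,q),\qquad \mu=\frac{a_0}{1-c}\quad(\text{if }c<1).$$

**1.1 Example** Weiß and Zhu (2024a) prove their stationarity theorems for two operators.

(i) The *compounding operator* is $m\bullet\epsilon=\sum_{j=1}^{\epsilon}Z_j$, where the $Z_j$ are i.i.d. counts with mean $m$, independent of $\epsilon$. This counting series is *compound Poisson* (CP) if its characteristic function is
$$\exp\{\mathrm i\,m\,(\varphi(u)-1)/\varphi'(0)\}=\exp\{(m/\theta)\,(\varphi(u)-1)\},$$
where $\varphi$ is the characteristic function of a fixed jump distribution on $\mathbb N_0$ with mean $\theta\in(0,\infty)$.

(ii) The *binomial multiplicative operator* is $m\otimes\epsilon=\lfloor m\rfloor\,\epsilon+\mathrm{Bin}(\epsilon,\,m-\lfloor m\rfloor)$.

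For $c<1$, their Theorem 3.1.6 states that the CMEM of case (i) with CP counting series is stationary and ergodic. Their Theorem 3.2.1 states that the CMEM of case (ii) has a weakly dependent, stationary and ergodic solution. The first argument relies on the existence theorem of Gonçalves et al. (2015), and the second on that of Doukhan and Wintenberger (2008). The shortest earlier route known to us goes through the results of Aknouche and Francq (2021) on stochastically ordered conditional distributions.

The purpose of this note is to derive both theorems from a single contraction inequality. Apart from elementary measure theory, we use two textbook facts.

* *Banach's fixed point theorem.* A map $\Phi$ of a nonempty complete metric space into itself with Lipschitz constant $c<1$ has exactly one fixed point $y^*$, and $d(y^*,\Phi^ny)\le c^n\,d(\Phi y,y)/(1-c)$ for all $y$ and $n$.
* *Functions of i.i.d. sequences.* If $(\xi_t)$ is i.i.d. and $H$ is measurable, then the process $H(\xi_t,\xi_{t-1},\ldots)$ is stationary and ergodic (cf. Billingsley, 1995, Theorem 36.4).

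Section 2 rewrites the operators as monotone random functions. Section 3.1 contains the proof, followed by an account of its sources and a comparison with earlier proofs. Section 3.2 adds some complements, and Section 4 concludes.

## 2 Monotone Representations of Multiplicative Operators

A *monotone representation* of "$\odot$" consists of a random element $\xi$ and a jointly measurable, $\mathbb N_0$-valued function $N(m,\xi)$, $m\ge0$, which is nondecreasing in $m$ and satisfies $N(0,\xi)=0$ and $N(m,\xi)\sim Q_m$ for $m>0$. Since $Q_m$ has mean $m$, and since $N(m,\xi)-N(m',\xi)\ge0$ for $m\ge m'$, every such representation satisfies

$$E\big|N(m,\xi)-N(m',\xi)\big|=|m-m'|\qquad\text{for all }m,m'\ge0. \tag{2.1}$$

**2.1 Proposition** *The compounding operator with CP counting series and the binomial multiplicative operator have monotone representations.*

**Proof:** Take $\xi=(\epsilon,L_1,L_2,\ldots)$ and
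$$N(m,\xi)=\sum_{j=1}^{\epsilon}L_j(m),$$
where the $L_j$ are the following i.i.d. random functions, independent of $\epsilon$.

For the compounding operator, let $L_j$ be a compound Poisson process with rate $1/\theta$ whose jumps have characteristic function $\varphi$. Then $L_j(m)$ has the distribution required of $Z_j$.

For the binomial operator, let $L_j(m)=\lfloor m+U_j\rfloor$ with $U_j$ uniform on $[0,1)$. Then $L_j(m)-\lfloor m\rfloor$ is Bernoulli with success probability $m-\lfloor m\rfloor$, so the sum is distributed as $m\otimes\epsilon$.

In both cases, $L_j$ starts at zero and is nondecreasing and right-continuous. Right-continuity gives joint measurability. #

Identity (2.1) is familiar from quantile couplings, see Davis and Liu (2016) and Aknouche and Francq (2021). The variable $\lfloor m+U_j\rfloor$ is the random rounding used by Liu and Yuan (2013), whose analogy with "$\otimes$" is noted by Weiß and Zhu (2024b).

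**2.2 Example** Two further operators from Weiß and Zhu (2024a), which their stationarity theorems do not cover, also have monotone representations. Let $\Pi,\Pi_j$ be unit-rate Poisson processes, $T_j$ standard exponential and $U$ uniform on $[0,1)$, all independent of each other and of $\epsilon$. The compounding operator with geometric counting series and the zero-inflated Poisson operator with dispersion $\kappa>1$ are represented, respectively, by

$$\sum_{j=1}^{\epsilon}\Pi_j(m\,T_j)\qquad\text{and}\qquad \mathbf 1\Big\{U<\frac{m\epsilon}{m\epsilon+\kappa-1}\Big\}\ \Pi(m\epsilon+\kappa-1).$$

## 3 Stationary Solutions of INGARCH-CMEMs

Fix a monotone representation. Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. copies of $\xi$, and let $(\mathcal G_t)$ be a filtration such that $\xi_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. One may take $\mathcal G_t=\sigma(\xi_s:s\le t)$. With $N_t(m)=N(m,\xi_t)$, equation (1.1) takes the form

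$$X_t=N_t(M_t). \tag{3.1}$$

By an *adapted solution*, we mean a nonnegative $(\mathcal G_t)$-adapted process $(X_t,M_t)$ that satisfies (1.2) and (3.1) almost surely. Such a process also satisfies (1.3), because $M_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is independent of $\mathcal F_{t-1}$.

Weak dependence is understood as in Doukhan and Wintenberger (2008), which is the notion used by Weiß and Zhu (2024a). For a stationary integrable process $(X_t)$ with past $\mathcal M=\sigma(X_s:s\le0)$, define

$$\tau(k)=\sup_{l\ge1}\ \sup_{k\le t_1<\dots<t_l}\ \frac1l\,E\Big[\sup_f\big|E[f(V)\mid\mathcal M]-E[f(V)]\big|\Big],\qquad V=(X_{t_1},\ldots,X_{t_l}).$$

Here $f$ ranges over the functions on $\mathbb R^l$ that are 1-Lipschitz for the sum norm $|\cdot|_1$, and conditional expectations are computed from a regular conditional distribution. The process is *weakly dependent* if $\tau(k)\to0$.

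### 3.1 Existence, Ergodicity and Weak Dependence

By Proposition 2.1, the next result contains both theorems quoted in Section 1. It needs no second moments.

**3.1.1 Theorem** *If "$\odot$" has a monotone representation and $c<1$, then there is an almost surely unique adapted solution with $\sup_tE[M_t]<\infty$. This solution is stationary and ergodic, has $E[X_t]=E[M_t]=\mu$, and is weakly dependent with*
$$\tau(k)\le2\mu\,c^{\lceil k/r\rceil}\qquad\text{for }k\ge1.$$

**Proof:** *Existence and uniqueness.* Let $\mathcal S$ be the set of nonnegative processes $Y=(Y_t)_{t\in\mathbb Z}$ such that $Y_t$ is $\mathcal G_{t-1}$-measurable and
$$\|Y\|:=\sup_tE|Y_t|<\infty.$$
It is complete, being a closed subset of the Banach space of bounded sequences in $L^1$. For $Y,Y'\in\mathcal S$, the pair $(Y_t,Y_t')$ is independent of $\xi_t$, so (2.1) gives

$$E\big|N_t(Y_t)-N_t(Y'_t)\big|=E|Y_t-Y'_t|. \tag{3.2}$$

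In particular, $E[N_t(Y_t)]=E[Y_t]$. Hence

$$(\Phi Y)_t:=a_0+\sum_{i=1}^pa_i\,N_{t-i}(Y_{t-i})+\sum_{j=1}^qb_j\,Y_{t-j}$$

defines a map of $\mathcal S$ into itself, and by (3.2) and the triangle inequality,

$$\|\Phi Y-\Phi Y'\|\le c\,\|Y-Y'\|.$$

The adapted solutions with bounded means are exactly the processes $(N_t(M_t),M_t)$ with $M\in\mathcal S$ and $\Phi M=M$. By Banach's theorem, there is exactly one. Since $\Phi0\equiv a_0$, the iterates $M^{(n)}=\Phi^n0$ satisfy

$$\|M-M^{(n)}\|\le\mu\,c^n. \tag{3.3}$$

*Stationarity and ergodicity.* The iterate $M^{(1)}$ is constant, and each application of $\Phi$ looks back at most $r$ steps, by a rule that does not depend on $t$. Therefore

$$M^{(n)}_t=h_n(\xi_{t-1},\ldots,\xi_{t-(n-1)r}) \tag{3.4}$$

for measurable functions $h_n$. The errors in (3.3) are summable, so $M_t^{(n)}\to M_t$ almost surely, and $M_t=h(\xi_{t-1},\xi_{t-2},\ldots)$ with $h=\limsup_n h_n$. Thus $(X_t,M_t)$ is a fixed measurable function of $(\xi_t,\xi_{t-1},\ldots)$, and it is stationary and ergodic. Taking expectations in (1.2) shows that the common mean is $\mu$.

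*Weak dependence.* For $t\ge1$, put $X'_t=N_t\big(M_t^{(\lceil t/r\rceil)}\big)$. By (3.4), the sequence $(X'_t)_{t\ge1}$ is a function of $\xi_1,\xi_2,\ldots$, so it is independent of $\mathcal M$. By (3.2) and (3.3),

$$E|X_t-X'_t|\le\mu\,c^{\lceil t/r\rceil}. \tag{3.5}$$

Let $V'=(X'_{t_1},\ldots,X'_{t_l})$. Since $E[f(V')\mid\mathcal M]=E[f(V')]$, we have

$$\big|E[f(V)\mid\mathcal M]-E[f(V)]\big|\le E\big[\,|V-V'|_1\,\big|\,\mathcal M\big]+E|V-V'|_1 \tag{3.6}$$

for all 1-Lipschitz $f$ simultaneously. By (3.5), the right-hand side has expectation at most $2l\mu\,c^{\lceil k/r\rceil}$. #

**3.1.2 Remark** The fixed point principle has been used in this way in neighbouring fields. Brémaud and Massoulié (1996) construct nonlinear Hawkes processes by Picard iteration of the intensity, and Doukhan and Truquet (2007) obtain weakly dependent random fields from a contraction principle. Inequality (3.6) is a variant of the coupling bound of Dedecker and Prieur (2004). None of these devices is claimed as new. Our contribution is to show that, with Proposition 2.1 and with the sequence $(M_t)$ as the only unknown, they settle both CMEM theorems directly.

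**3.1.3 Remark** The proof removes the following steps from the earlier routes.

(a) For the binomial operator, Weiß and Zhu (2024a) invert the lag polynomial to obtain a chain with infinite memory, derive (2.1) from a stochastic ordering and a quantile coupling, and apply Theorem 3.1 of Doukhan and Wintenberger (2008). That theorem is proved by truncating the memory, passing to two successive limits, and running a separate coupling. For geometrically decaying coefficients, it gives a bound on $\tau(k)$ of order $\exp(-C\sqrt k)$, whereas ours is geometric.

(b) For the compounding operator, they compare $(X_t)$ with an auxiliary CP-INGARCH process $(Z_t)$ of conditional mean $M_t$, and apply Theorem 5 of Gonçalves et al. (2015). The comparison bounds $E[(X_t-Z_t)\,\mathbf 1\{X_t>Z_t\}]$ by $E[X_t-Z_t]$, which is not valid in general. We need no auxiliary process. Of their assumption on $(Z_t)$, we use only the conditional CP distribution that it prescribes for the counting series.

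(c) The approach by iterated random maps (Debaly and Truquet, 2019) stacks the lags into a state vector, shows by a companion-matrix argument that sufficiently many steps contract, and then invokes a theorem of Wu and Shao (2004).

(d) The closest work is Aknouche and Francq (2021). Their ordering assumption is equivalent to the existence of a monotone representation, via the quantile functions of $Q_m$. Once Proposition 2.1 is available, their results therefore also give a stationary, ergodic and geometrically $\beta$-mixing solution. They construct an approximating sequence, show that it is monotone, control its increments by a difference equation of order $r$, and prove mixing in a separate theorem.

In (a), (c) and (d), the approximation error is followed through time, and different lags carry different errors. The map $\Phi$ updates all times at once, so every lag contributes at most the same error $\|Y-Y'\|$. For this reason, no lag polynomial, companion matrix or difference equation appears above, and the single estimate (3.3) yields both ergodicity and weak dependence.

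### 3.2 Further Properties

For counts, the approximation (3.5) also controls the coefficients of absolute regularity,
$$\beta(k)=E\Big[\sup_A\big|P\big((X_t)_{t\ge k}\in A\mid\mathcal M\big)-P\big((X_t)_{t\ge k}\in A\big)\big|\Big].$$

**3.2.1 Proposition** *The solution in Theorem 3.1.1 satisfies $\beta(k)\le2\mu r\,c^{\lceil k/r\rceil}/(1-c)$ for $k\ge1$.*

**Proof:** Let $V=(X_t)_{t\ge k}$ and $V'=(X'_t)_{t\ge k}$. For $f=\mathbf 1_A$, inequality (3.6) holds with $\mathbf 1\{V\ne V'\}$ in place of $|V-V'|_1$. Distinct counts differ by at least one, so (3.5) gives
$$\beta(k)\le2\,P(V\ne V')\le2\sum_{t\ge k}E|X_t-X_t'|\le 2\mu r\sum_{n\ge\lceil k/r\rceil}c^n.$$
Summing the geometric series completes the proof. #

Theorem 3.1.6 of Weiß and Zhu (2024a) speaks of *the* process defined by the model. Some restriction on the remote past is implicit in this wording: for $p=q=1$, $a_1=0$ and $0<b_1<1$, the nonstationary sequence $M_t=\mu+b_1^t$ solves (1.2). The next proposition shows that boundedness in probability suffices, however the operator is realized. This condition cannot be weakened, since every stationary process satisfies it.

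**3.2.2 Proposition** *Under the assumptions of Theorem 3.1.1, let $(X_t,M_t)$ be any nonnegative process satisfying (1.2) and (1.3) such that $(X_t,M_t)_{t\le0}$ is bounded in probability. Then it has the same distribution as the solution in Theorem 3.1.1. In particular, it is stationary and ergodic.*

**Proof:** We first bound the means. Let $W_s=\max\{X_u,M_u:\ s-r<u\le s\}$. Since $E[X_t\mid\mathcal F_{t-1}]=M_t$ and $a_0+c\mu=\mu$, induction on $t>s-r$ shows that
$$\max\big(E[X_t\mid\mathcal F_s],\ E[M_t\mid\mathcal F_s]\big)\le\mu+c^{\lceil(t-s)/r\rceil}\,W_s,$$
with the convention $0^0=1$. Hence, for $K>0$ and $s<t$,
$$E[\min(M_t,K)]\le\mu+E\big[\min\big(c^{\lceil(t-s)/r\rceil}W_s,\,K\big)\big].$$
The last term vanishes as $s\to-\infty$, because $(W_s)_{s\le0}$ is bounded in probability. Letting $K\to\infty$ gives $E[M_t]\le\mu$ for all $t$.

Next, we bring the process into the form (3.1). For $Q_m(\{x\})>0$, let $\Lambda(m,x;A)=P(\xi\in A\mid N(m,\xi)=x)$. Enlarge the probability space by variables $\xi_t$ that, given the whole process, are independent with distributions $\Lambda(M_t,X_t;\cdot)$. Then $X_t=N(M_t,\xi_t)$ almost surely. Put $\mathcal G_t=\sigma(X_s,M_s,\xi_s:\ s\le t)$. The conditional distribution of $(\xi_s)_{s<t}$ given the whole process is $\mathcal F_{t-1}$-measurable, so (1.3) remains true with $\mathcal G_{t-1}$ in place of $\mathcal F_{t-1}$. Consequently,
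$$P(\xi_t\in A\mid\mathcal G_{t-1})=\sum_xQ_{M_t}(\{x\})\,\Lambda(M_t,x;A)=P(\xi\in A).$$
Thus $\xi_t$ is a copy of $\xi$ independent of $\mathcal G_{t-1}$, and $(X_t,M_t)$ is an adapted solution with bounded means. By Theorem 3.1.1 and its proof, $M_t=h(\xi_{t-1},\xi_{t-2},\ldots)$, where $h$ depends only on $N$ and the coefficients. This determines the distribution. #

**3.2.3 Remark** Suppose that (1.2) is replaced by $M_t=g(X_{t-1},\ldots,X_{t-p},M_{t-1},\ldots,M_{t-q})$, where $g$ is positive and has coordinatewise Lipschitz constants summing to $c<1$. With $a_0=g(0,\ldots,0)$, the proofs of Theorem 3.1.1 and Proposition 3.2.1 apply unchanged, except that $\mu$ is now only an upper bound for the mean. This covers the softplus specification simulated by Weiß and Zhu (2024a) whenever $\sum_{i=1}^p|a_i|+\sum_{j=1}^q|b_j|<1$.

## 4 Conclusions and Future Research

The compounding operator with CP counting series and the binomial multiplicative operator are both random sums of nondecreasing functions of the mean. This makes the INGARCH recursion a contraction on the space of conditional-mean sequences. Both stationarity theorems of Weiß and Zhu (2024a) then follow from Banach's theorem, together with uniqueness and explicit geometric dependence bounds.

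The argument leaves two cases untreated. First, it does not apply to operators whose distributions $Q_m$ are not stochastically ordered, because (2.1) forces such an ordering. Second, for $c\ge1$, taking expectations in (1.2) rules out stationary solutions with finite mean, so a study of solutions with infinite mean would require a different metric.
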